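# Convergence rates of random forests for classification by counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Xu and Zhou established finite-sample convergence rates for three kinds of majority-vote random forests. This work gives one short proof of all eight of their theorems, under the same assumptions and with no loss in the constants. We do not estimate the error of any single leaf. Instead, we compare the training error of a whole tree with that of one fixed classifier, and count the classifiers that the tree can output. The argument treats binary and multi-class learning together, and it gives better rates. For purely random forests, $O(n^{-1/(8d+2)})$ becomes $O(n^{-1/(4d+2)})$, and with midpoint splits $O(n^{-1/(3.87d+2)})$ becomes $O(n^{-1/(2d+2)})$. For the simplified variant of Breiman's forests, we obtain the minimax rate $O(n^{-1/(d+2)})$ with no logarithmic factor.

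*Keywords:* Classification; Random forests; Convergence rate; Occam's razor

## 1. Introduction

A random forest [7] classifies an instance by a vote among randomized decision trees. A basic theoretical question is how fast its error approaches the Bayes error as the sample size $n$ grows. Gao and Zhou [10], and then Gao, Xu and Zhou [9], studied this question for Lipschitz conditional probabilities in dimension $d$. Their main results are the rates $O(n^{-1/(8d+2)})$ for purely random forests, $O(n^{-1/(3.87d+2)})$ for purely random forests with midpoint splits, and $O((\ln n/n)^{1/(d+2)})$ for a simplified variant of Breiman's forests.

The analysis in [9] goes leaf by leaf and uses nineteen lemmas. It needs tail bounds for the diameter of a leaf, for the number of examples in it, and for the vote among those examples. Leaves whose examples share one label need a separate argument, and so does the passage from two classes to many.

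This work avoids all of these steps. Its contributions are the following:

- We reduce the analysis of a tree to one lemma, valid for any number of classes and for partitions that depend on the labels. Its only concentration tool is Hoeffding's lemma for a Bernoulli variable.
- For purely random forests, this lemma and a one-step recursion give the rate $O(n^{-1/(4d+2)})$, or $O(n^{-1/(2d+2)})$ with midpoint splits.
- For the simplified forests, we observe that growing a tree with $k$ leaves consults the data only through fewer than $2k$ yes/no questions. This gives the rate $O(n^{-1/(d+2)})$, and $O(n^{-1/2})$ under the structural assumption of [9].
- We check that our bounds imply Theorems 1–8 of [9] for all values of the parameters, and not only asymptotically.

### 1.1. Related work

Purely random forests are due to Breiman [6], and Biau, Devroye and Lugosi [3] proved their consistency. The closest works are [9,10], which contain the only earlier proofs of these theorems that we know. We keep two of their ingredients and prove both again in a few lines. One is the reduction from a forest to a tree [9, Lemma 1], a quantitative form of [3, Proposition 1]. The other is the expected shrinkage of a side under a random cut, used in [3] and in [9, Lemma 11].

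The tools that replace the rest are classical. Bounding the error through the number of possible outputs is Occam's razor [4], which we use in the form of the standard maximal inequality [5, Section 2.5]. Lugosi and Nobel [13] controlled majority rules on data-dependent partitions through the complexity of the family of partitions; see also [8, Chapter 21]. Scott and Nowak [15] used short codes for trees to analyze penalized empirical risk minimization over dyadic trees, and Xu, Ghosh and Tan [16] studied empirical risk minimization over non-dyadic trees. Hang, Liu and Steinwart [11] viewed purely random trees as empirical risk minimizers, and obtained rates for best-scored forests under noise conditions. Our contribution is to see that this viewpoint covers every forest in [9], including the one that stops at pure cells, and that an elementary count suffices.

The rate $n^{-1/(d+2)}$ is known for some other forests, such as plug-in Mondrian forests [14] and, for pointwise regression, the double bootstrap forests of Bettinger and Portier [2]. Those results concern different algorithms and are not used here.

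Section 2 states the two lemmas. Sections 3 and 4 apply them to purely random forests and simplified forests. Section 5 recovers the bounds of [9], Section 6 contains the proofs, and Section 7 concludes.

## 2. Convergence rates of random forests from those of partitions

Write $[\tau]=\{1,\dots,\tau\}$, where $\tau\ge2$ is the number of classes. Let $\mathcal D$ be a distribution on $\mathcal X\times[\tau]$ with $\mathcal X\subseteq[0,1]^d$, and let $\eta_j(\boldsymbol x)=\Pr[y=j\mid\boldsymbol x]$. The *$L$-Lipschitz assumption* is that
$$|\eta_j(\boldsymbol x)-\eta_j(\boldsymbol x')|\le L\|\boldsymbol x-\boldsymbol x'\|\qquad\text{for all }\boldsymbol x,\boldsymbol x'\in\mathcal X\text{ and }j\in[\tau],$$
with the Euclidean norm. For $\tau=2$ this is a condition on $\eta_1$ alone. The marginal distribution of $\boldsymbol x$ is arbitrary.

The error of a classifier $h$ is $R(h)=\Pr[h(\boldsymbol x)\ne y]$. Its minimum $R^*$ is attained by a Bayes classifier $h^*(\boldsymbol x)\in\arg\max_j\eta_j(\boldsymbol x)$, and
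$$R(h)-R^*=E_{\boldsymbol x}[r(\boldsymbol x,h(\boldsymbol x))],\qquad\text{where }r(\boldsymbol x,j)=\eta_{h^*(\boldsymbol x)}(\boldsymbol x)-\eta_j(\boldsymbol x)\ge0.\tag{1}$$
The sample $S_n$ consists of $n$ independent examples from $\mathcal D$, and $\hat R(h)$ is the fraction of them that $h$ misclassifies.

All partitions below are finite partitions of $[0,1]^d$ into rectangular cells. A point on a cut belongs to the upper cell, and $\nu(C)$ is the diameter of a cell $C$. A cell is *impure* if it contains two training examples with different labels, and *pure* otherwise. A *majority rule* on a partition gives each cell one label that is most frequent among its training examples. Ties, including those in empty cells, may be broken by any measurable rule.

A random tree $f_{S_n,\Theta}$ is a majority rule on the partition formed by its leaves. Here $\Theta$ is the internal randomness of the construction, independent of $S_n$. Given independent copies $\Theta_1,\dots,\Theta_m$ of $\Theta$, the forest predicts
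$$f_m(\boldsymbol x)\in\arg\max_{j\in[\tau]}\#\{i\in[m]:f_{S_n,\Theta_i}(\boldsymbol x)=j\}.$$
Throughout, $m\ge1$ is arbitrary. We study the excess error
$$\mathcal E=E_{S_n,\Theta_1,\dots,\Theta_m}[R(f_m)]-R^*\in[0,1].$$

The first lemma passes from a forest to a tree. It is proved in Section 6.1.

**Lemma 1.** *We have $\mathcal E\le\tau\big(E_{S_n,\Theta}[R(f_{S_n,\Theta})]-R^*\big)$.*

The second lemma contains all of the statistical analysis. It is proved in Section 6.2, and will be applied with $\Theta$ fixed.

**Lemma 2.** *Fix a family of at most $N$ partitions, each with at most $k$ cells. Let $f$ be a majority rule on a partition that may depend on $S_n$ and belongs almost surely to this family. Put $\varepsilon=\sqrt{\ln(N\tau^k)/(2n)}$.*

*(a) We have $E_{S_n}[R(f)]\le E_{S_n}[\hat R(f)]+\varepsilon$.*

*(b) Suppose that the $L$-Lipschitz assumption holds, and that every impure cell of $f$ lies inside a cell of a fixed partition $\mathcal Q$. Let $Q(\boldsymbol x)$ be the cell of $\mathcal Q$ containing $\boldsymbol x$. Then*
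$$E_{S_n}[R(f)]-R^*\le2L\,E_{\boldsymbol x}[\nu(Q(\boldsymbol x))]+\varepsilon.$$

Pure cells may have any size, and no cell is required to contain many examples.

## 3. Convergence rates of purely random forests

A purely random tree with $k$ leaves is grown from $[0,1]^d$ in $k-1$ steps. Each step picks a current leaf and a dimension, uniformly and independently, and cuts the corresponding side at a fraction $U$ of its length. For *uniform splits*, $U$ is drawn afresh from the uniform distribution on $[0,1]$. For *midpoint splits*, $U=1/2$. The mechanism enters the analysis only through
$$\gamma=E[\min(U,1-U)],$$
which is $1/4$ for uniform splits and $1/2$ for midpoint splits.

**Theorem 1.** *Under the $L$-Lipschitz assumption, a forest of purely random trees with $k$ leaves satisfies*
$$\mathcal E\le\frac{2\tau Ld}{k^{\gamma/d}}+\tau\sqrt{\frac{k\ln\tau}{2n}}.$$

Taking $k=\lceil n^{d/(d+2\gamma)}\rceil$ gives the rate $O(n^{-1/(4d+2)})$ for uniform splits and $O(n^{-1/(2d+2)})$ for midpoint splits. The exponents improve on [9] because we use the mean diameter of a leaf directly, without turning it into a tail bound. The proof is in Section 6.3.

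## 4. Convergence rates of simplified random forests

The simplified variant of Breiman's tree [9, Algorithm 1] keeps a first-in, first-out queue of cells, which initially holds $[0,1]^d$. As long as the queue is nonempty and the tree has fewer than $k$ leaves, the first cell is removed from the queue and tested for purity.

- A pure cell remains a leaf for good.
- An impure cell is cut at the midpoint of one of its longest sides, chosen uniformly at random. Both halves join the end of the queue.

Here $\Theta$ is a sequence of independent uniform variables, the $i$-th of which chooses the side at the $i$-th split.

**Theorem 2.** *Under the $L$-Lipschitz assumption, a simplified forest with leaf budget $k$ satisfies*
$$\mathcal E\le\frac{4\tau L\sqrt d}{k^{1/d}}+\tau\sqrt{\frac{k\ln(4\tau)}{2n}}.$$

Taking $k=\lceil n^{d/(d+2)}\rceil$ gives $O(n^{-1/(d+2)})$. This is the minimax rate under the Lipschitz assumption [1,17], so the factor $(\ln n)^{1/(d+2)}$ in [9] is unnecessary. The leaves now depend on the labels, and the whole cost of this dependence is the change from $\ln\tau$ to $\ln(4\tau)$. The proof is in Section 6.4.

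The structural assumption of [9] is handled by the same count, in Section 6.5.

**Theorem 3.** *Suppose that, for some constant $k_0\ge2$, the simplified tree almost surely has at most $k_0$ leaves, all of them pure. Then*
$$E_{S_n,\Theta_1,\dots,\Theta_m}[R(f_m)]\le\tau\sqrt{\frac{k_0\ln(4\tau)}{2n}}.$$

## 5. Comparison of the bounds for binary and multi-class learning

We now deduce the eight theorems of [9] with their stated constants. For $0<\theta\le1$, Theorem 1 implies
$$\mathcal E\le\tau\big(2Ld\,k^{-\gamma/d}\big)^{\theta}+\tau\sqrt{\frac{k\ln\tau}{2n}}.\tag{2}$$
Indeed, if $u=2Ld\,k^{-\gamma/d}$ is at most $1$, then $u\le u^\theta$. Otherwise the right side of (2) exceeds $1$.

Each of Theorems 1–3 ($\tau=2$) and 5–7 ($\tau\ge3$) of [9] bounds $\mathcal E$ by $A+B\sqrt{k/n}$ plus further nonnegative terms, with $A$ and $B$ as in Table 1. In each row, our first term is at most $A$; note that $3/10>1/3.87$.

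**Table 1.** The bounds of [9] and the bounds that imply them.

| Theorem in [9] | $A$ | $B$ | Implied by | Our first term |
|---|---|---|---|---|
| 1 (uniform) | $4\sqrt{2eLd^{3/2}}\,k^{-1/(8d)}$ | $2$ | (2), $\theta=1/2$ | $2\sqrt{2Ld}\,k^{-1/(8d)}$ |
| 2 (midpoint) | $8L^{3/5}d^{7/10}k^{-1/(3.87d)}$ | $2$ | (2), $\theta=3/5$ | $2(2Ld)^{3/5}k^{-3/(10d)}$ |
| 3 (simplified) | $32L\sqrt d\,k^{-1/d}$ | $4$ | Theorem 2 | $8L\sqrt d\,k^{-1/d}$ |
| 5 (uniform) | $2\tau\sqrt{(\tau+2)eLd^{3/2}}\,k^{-1/(8d)}$ | $\tau^2\sqrt{2/e}$ | (2), $\theta=1/2$ | $\tau\sqrt{2Ld}\,k^{-1/(8d)}$ |
| 6 (midpoint) | $3\tau(\tau+2)^{3/5}L^{3/5}d^{7/10}k^{-1/(3.87d)}$ | $\tau^2\sqrt{2/e}$ | (2), $\theta=3/5$ | $\tau(2Ld)^{3/5}k^{-3/(10d)}$ |
| 7 (simplified) | $8(\tau^2+2\tau)L\sqrt d\,k^{-1/d}$ | $\tau^2\sqrt{2/e}$ | Theorem 2 | $4\tau L\sqrt d\,k^{-1/d}$ |

Our coefficient of $\sqrt{k/n}$ is also at most $B$. In the first two rows it is $\sqrt{2\ln2}<2$, and in the third it is $\sqrt{2\ln8}<4$. In the last three rows, use $\ln\tau\le\ln(4\tau)\le4\tau/e$.

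Finally, the bounds in Theorems 4 and 8 of [9] are at least $2\tau\sqrt{k_0\ln n/n}+3\tau k_0/n$. For $n\le4\tau$ this exceeds $1$, and for $n>4\tau$ it exceeds the bound of our Theorem 3.

## 6. Proofs

### 6.1. Proof of Lemma 1

The label $f_m(\boldsymbol x)$ receives at least $m/\tau$ votes, and $r\ge0$. Hence
$$\frac m\tau\,r(\boldsymbol x,f_m(\boldsymbol x))\le\sum_{i=1}^m r(\boldsymbol x,f_{S_n,\Theta_i}(\boldsymbol x)).$$
Take expectations and use (1). □

### 6.2. Proof of Lemma 2

(a) The labellings of the partitions in the family form a fixed set $\mathcal F$ of at most $M=N\tau^k$ classifiers, and $f\in\mathcal F$ almost surely.

Hoeffding's lemma [12] gives $\ln E[e^{s(EZ-Z)}]\le s^2/8$ for a Bernoulli variable $Z$ and real $s$. (The left side and its derivative vanish at $s=0$, and its second derivative is a Bernoulli variance, hence at most $1/4$.) For a fixed $h$, the number $n\hat R(h)$ is a sum of $n$ independent Bernoulli variables of mean $R(h)$. So, for $\lambda>0$, Jensen's inequality and Hoeffding's lemma give
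$$e^{\lambda E[R(f)-\hat R(f)]}\le E\big[e^{\lambda(R(f)-\hat R(f))}\big]\le\sum_{h\in\mathcal F}E\big[e^{\lambda(R(h)-\hat R(h))}\big]\le Me^{\lambda^2/(8n)}.$$
Taking logarithms with $\lambda=\sqrt{8n\ln M}$ proves (a).

(b) In each cell $Q\in\mathcal Q$ that meets $\mathcal X$, fix a point $\boldsymbol z_Q\in Q\cap\mathcal X$. Define $g(\boldsymbol x)=h^*(\boldsymbol z_{Q(\boldsymbol x)})$ for $\boldsymbol x\in\mathcal X$.

On a pure cell of its partition, $f$ makes no training mistakes. On an impure cell, $g$ is constant, so the majority label makes no more training mistakes there than $g$ does. Thus $\hat R(f)\le\hat R(g)$. Since $g$ does not depend on $S_n$, part (a) gives
$$E_{S_n}[R(f)]\le R(g)+\varepsilon.$$

Now fix $\boldsymbol x\in\mathcal X$, and write $\boldsymbol z=\boldsymbol z_{Q(\boldsymbol x)}$, $a=h^*(\boldsymbol x)$ and $b=h^*(\boldsymbol z)$. Since $\eta_b(\boldsymbol z)\ge\eta_a(\boldsymbol z)$,
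$$r(\boldsymbol x,g(\boldsymbol x))=\eta_a(\boldsymbol x)-\eta_b(\boldsymbol x)\le[\eta_a(\boldsymbol x)-\eta_a(\boldsymbol z)]+[\eta_b(\boldsymbol z)-\eta_b(\boldsymbol x)]\le2L\,\nu(Q(\boldsymbol x)).$$
By (1), $R(g)-R^*\le2L\,E_{\boldsymbol x}[\nu(Q(\boldsymbol x))]$, which proves (b). □

### 6.3. Proof of Theorem 1

Once $\Theta$ is fixed, so is the partition into leaves. Apply Lemma 2(b) with $N=1$ and with this partition as $\mathcal Q$, and average over $\Theta$:
$$E_{S_n,\Theta}[R(f_{S_n,\Theta})]-R^*\le2L\,E_{\boldsymbol x}E_\Theta[\nu(Q(\boldsymbol x))]+\sqrt{\frac{k\ln\tau}{2n}}.\tag{3}$$

Fix $\boldsymbol x$, and let $s_i$ be the sum of the $d$ side lengths of its leaf when the tree has $i$ leaves. Then $s_1=d$ and $\nu(Q(\boldsymbol x))\le s_k$. Given the tree with $i$ leaves, each side of this leaf is cut next with probability $1/(id)$. A side that is cut loses at least the length of its shorter piece, which is on average a fraction $\gamma$ of the side. Therefore $E[s_{i+1}]\le(1-\gamma/(id))E[s_i]$, and
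$$E_\Theta[\nu(Q(\boldsymbol x))]\le d\prod_{i=1}^{k-1}\Big(1-\frac{\gamma}{id}\Big)\le d\exp\Big(-\frac\gamma d\sum_{i=1}^{k-1}\frac1i\Big)\le d\,k^{-\gamma/d}.$$
Substitute this into (3) and apply Lemma 1. □

### 6.4. Proof of Theorem 2

Fix $\Theta$. We check the two hypotheses of Lemma 2 on the partition.

*There are at most $4^k$ possible partitions.* The construction consults the sample only through the purity tests, so their answers determine the partition. A run that ends with at most $k$ leaves creates at most $2k-1$ cells and tests each at most once. Its answers, listed in order and padded with zeros, form one of the $4^k$ binary strings of length $2k$.

*Every impure leaf lies in a cube of a fixed grid.* Let $q=\lfloor(\log_2k)/d\rfloor$, and let $\mathcal Q$ be the grid of cubes of side $2^{-q}<2k^{-1/d}$. A longest side is always the one halved, so along any path from the root each successive block of $d$ splits halves every side once. The cells of depth $qd$ are therefore cubes of $\mathcal Q$. It remains to show that an impure leaf $C$ has depth $t\ge qd$.

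The leaf $C$ is still in the queue at the end, since otherwise it would have been split. Hence the construction stopped with exactly $k$ leaves. The queue serves cells in order of depth, so every cell that was split has depth at most $t$. Thus every leaf has volume at least $2^{-(t+1)}$, and $C$ has volume $2^{-t}$. The volumes sum to $1$, so $k<2^{t+1}$. Since $2^{qd}\le k$, we get $t\ge qd$.

Now apply Lemma 2(b) with $N=4^k$ and $\nu(Q(\boldsymbol x))\le2\sqrt d\,k^{-1/d}$. Average over $\Theta$ and apply Lemma 1. □

### 6.5. Proof of Theorem 3

For almost every $\Theta$, the assumption holds for almost every sample. Fix such a $\Theta$. By the count in Section 6.4, the runs that end with at most $k_0$ leaves produce at most $4^{k_0}$ partitions. All leaves are pure, so the training error is zero, and Lemma 2(a) gives
$$E_{S_n}[R(f_{S_n,\Theta})]\le\sqrt{\frac{k_0\ln(4\tau)}{2n}}.$$
By Lemma 1 and $R^*\ge0$, we have $E[R(f_m)]\le\tau E[R(f_{S_n,\Theta})]$, and the theorem follows. □

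## 7. Conclusion

The convergence theorems of [9] follow from two facts about a random tree whose internal randomness is fixed. It fits the sample at least as well as a piecewise constant approximation of the Bayes classifier, and it has at most $(4\tau)^k$ possible outputs. These facts also improve the exponents for purely random forests and show that the simplified forests attain the minimax rate. We do not claim that the exponents in Theorem 1 are optimal. Like the analysis in [9], ours bounds a forest through a single tree, so it does not measure the benefit of voting, and it does not cover Breiman's original splitting criterion.
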